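# Recovering entangling gates from fidelities with product gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomised benchmarking estimates average gate fidelities between an unknown process and known reference gates. Published guarantees for reconstructing an $n$-qubit gate from such data use references that are themselves highly entangling. We ask whether the references need to entangle at all. We show that fidelities with products of single-qubit gates determine every gate up to the time reversal of a tensor factor. For almost every gate in dimension $d=2^n$, and almost every channel of fixed Kraus rank, $O(d^2)$ fidelities with products of single-qubit Cliffords suffice. A least-squares fit then recovers the channel up to global time reversal. The number of fidelities and the sensitivity to noise are both optimal up to constants, with no logarithmic factors. The proof combines the real structure of product gates, a Gaussian comparison for polynomials in a Haar random unitary, and a sampling bound for incoherent frames.

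## I. Introduction

Tomography based on randomised benchmarking is attractive because it tolerates state preparation and measurement (SPAM) errors. Its data are *average gate fidelities* (AGFs) with trusted reference gates. Kimmel et al. [1] showed that AGFs with Clifford gates determine the unital part of a channel. Building on Ref. [2], Roth et al. [3] proved that $O(d^2\log d)$ random Clifford references allow the stable recovery of every unitary gate.

These schemes place their trust in the references, and a random $n$-qubit Clifford contains many entangling gates. Single-qubit gates are usually far more accurate. AGFs with their products are linear combinations of the decay rates in simultaneous benchmarking, which has been used to study cross-talk and marginals of channels [4, 5]. Reconstructing an entire entangling gate from them looks unpromising. Product gates are far from a unitary 2-design, and their AGFs reveal only $10^n$ of the roughly $16^n$ linear parameters of a channel.

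In this work we show that, at low Kraus rank, the missing parameters typically amount to a single bit: the direction of time. We obtain a reconstruction scheme that

1. uses only products of single-qubit Cliffords as references,
2. needs $O(d^2)$ of them, a logarithmic factor fewer than in Ref. [3],
3. has the same error bound as in Ref. [3], up to a constant, and
4. does not assume that the channel is unital.

The guarantee covers almost all channels, whereas that of Ref. [3] covers all gates. This restriction is necessary, and we determine exactly which pairs of gates cannot be told apart.

The main technical contributions are an operator-norm description of the product frame weighted by a nonlinear function of a random channel, and a local inequality that converts a spectral gap into an error bound linear in the noise. Section II states the results and Section IV proves them.

## II. Main results

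Let $d=2^n$ and $\Sigma=\sigma_y^{\otimes n}$. The *time reversal* of an operator is $\tilde A=\Sigma\bar A\Sigma$. The time reversal $\tilde{\mathcal X}$ of a channel $\mathcal X$ is obtained by reversing its Kraus operators. For example, time reversal fixes $e^{i\theta\sigma_z}$ and inverts $e^{i\theta\sigma_z\otimes\sigma_z}$.

We expand operators in tensor products of $1,i\sigma_x,i\sigma_y,i\sigma_z$, the magic basis [6], and write $v(A)\in(\mathbb C^4)^{\otimes n}$ for the coefficient vector. Then $v(\tilde A)=\overline{v(A)}$. In this basis, a channel with Kraus operators $A_j$ has the unit-trace Choi matrix $J(\mathcal X)=\sum_jv(A_j)v(A_j)^\dagger$, and $J(\tilde{\mathcal X})=\overline{J(\mathcal X)}$. Up to a phase, a product gate $\mathcal V$ corresponds to a *real* unit product vector $x$. Its AGF with $\mathcal X$ is
$$
F_{\rm avg}(\mathcal V,\mathcal X)=\frac{d\,x^T\,\mathrm{Re}J(\mathcal X)\,x+1}{d+1}.\tag{1}
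$$
We call a product of single-qubit Clifford gates a *local Clifford*.

**Theorem 1 (What product gates determine).** *Two unitaries $U,U'$ have the same AGFs with all local Cliffords if and only if the qubits can be split into two sets, one possibly empty, such that $U=A\otimes B$ and $U'=e^{i\phi}A\otimes\tilde B$.*

The global ambiguity is unavoidable. Time reversal fixes every product gate as a channel. Reversing the input state, the measurement and the unknown channel therefore preserves all outcome probabilities. No protocol that trusts only single-qubit gates, and assumes nothing about SPAM, can resolve it.

We now turn to reconstruction. Fix a Kraus rank $r$, put $k=\lceil2r/3\rceil$ and let $n>k$. Draw $L$ independent uniformly random local Cliffords on the last $n-k$ qubits. Combine each with all $24^k$ local Cliffords on the first $k$ qubits. This gives $m=24^kL$ references $\mathcal C_i$. From the data $f_i=F_{\rm avg}(\mathcal C_i,\mathcal X)+\epsilon_i$, compute a solution $\mathcal Z^\sharp$ of the convex problem
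$$
\text{minimise }\sum_{i=1}^m\bigl(F_{\rm avg}(\mathcal C_i,\mathcal Z)-f_i\bigr)^2\quad\text{over quantum channels }\mathcal Z.\tag{2}
$$

The data depend only on the real part of the Choi matrix, so the imaginary part has to be restored. Let $\hat F\hat F^T$, with $\hat F\in\mathbb R^{d^2\times2r}$, be a best rank-$2r$ approximation of $\mathrm{Re}J(\mathcal Z^\sharp)$. Let $\hat\Omega$ minimise $\|\mathrm{Tr}_{\rm out}\hat F\Omega\hat F^T\|_1$ over real antisymmetric $2r\times2r$ matrices with $\|\Omega\|_2^2=2r$. Here $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Frobenius norms. The estimate is
$$
\hat J=\hat F(1+i\hat\Omega)\hat F^T.\tag{3}
$$
For gates, $r=k=1$, and this step just reads the two columns of $\hat F$ as the real and imaginary parts of $v(U)$.

**Theorem 2 (Recovery guarantee with product references).** *For every $r$ there are constants $c,C>0$ with the following property. Let $\mathcal X$ be the channel given by a Haar random isometry $\mathbb C^d\to\mathbb C^r\otimes\mathbb C^d$, and let*
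$$
m\ge c\,d^2 .
$$
*With probability at least $1-Cd^{-1/2}$ over the channel and the references, the estimate (3) satisfies, for every noise vector $\epsilon$,*
$$
\min\bigl\{\|\hat J-J(\mathcal X)\|_1,\ \|\hat J-J(\tilde{\mathcal X})\|_1\bigr\}\le C\frac{d^2}{\sqrt m}\|\epsilon\|_{\ell_2}.\tag{4}
$$

For $r=1$ the channel is a Haar random gate. We add some comments on this case.

(i) The order $d^2$ is optimal. Gates have $d^2-1$ real parameters, and fewer polynomial measurements cannot be finite-to-one on a set of positive measure.

(ii) The factor $d^2/\sqrt m$ is optimal. The AGFs of two independent Haar random gates with any reference differ by $O(d^{-2})$ in root mean square. Noise of norm $O(\sqrt m/d^2)$ therefore makes them indistinguishable.

(iii) Exceptional gates exist. By Theorem 1, $\mathrm{CZ}\otimes\mathrm{CZ}$ and $\mathrm{CZ}\otimes\widetilde{\mathrm{CZ}}$ give identical data, although they are not time reversals of each other.

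(iv) The gate need not have exponential complexity. The theorem also holds for random circuits of depth $O(n)$; see Section IV H.

Theorem 1 is an instance of conjugate phase retrieval [7]. Its proof uses unique factorisation, a classical tool in Fourier phase retrieval [8].

The proof of Theorem 2 borrows an idea from state certification. Huang, Preskill and Soleimanifar [9] test a known pure state by measuring most qubits and checking the conditional state of the rest. Du et al. [10] and Coladangelo, Li and Slote [11] proved that tests of this kind have a constant spectral gap for Haar random states. We need such a gap for a real subspace generated by a random isometry, and it must survive when only $O(d^2)$ references are kept. A gap by itself bounds an infidelity, which gives only the square root of (4). The linear bound comes from Lemma 6(b).

## III. Conclusion and outlook

Entangling references are not needed to reconstruct a typical entangling gate from AGFs. Up to one unavoidable bit, products of single-qubit Cliffords achieve the optimal dimensional scaling, both in the number of fidelities and in the noise sensitivity. The same holds for typical channels of fixed Kraus rank, including their non-unital part.

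The constants in Theorem 2 are not explicit, and the optimal dependence on $r$ remains open. For structured gates such as constant-depth circuits, Theorem 1 settles identifiability among gates, but we prove no stability bound. We have also not analysed the statistical cost of estimating the AGFs in a benchmarking experiment.

## IV. Details and proofs

Section IV A proves Theorem 1. Sections IV B–D construct a gapped observable from the references, and Section IV E shows that the gap survives sampling. Section IV F treats the imaginary part. Section IV G assembles the proof of Theorem 2.

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm and $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. Constants may depend on $r$ and on fixed auxiliary functions and tolerances, but never on $n$ or $L$. In proving Theorem 2 we may assume that $d$ is large.

The 24 single-qubit Cliffords form a unitary 2-design. Their vectors $x\in\mathbb R^4$ therefore have the second and fourth moments of the unit sphere:
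$$
\mathbb E\,xx^T=\tfrac14\,1,\qquad\mathbb E\,(x^TAx)(x^TBx)=\tfrac1{24}(\mathrm{Tr}A\,\mathrm{Tr}B+2\,\mathrm{Tr}AB)\tag{5}
$$
for real symmetric $A,B$. In particular, the matrices $xx^T$ span all real symmetric $4\times4$ matrices.

Put $R=2r$, $K=4^k$, $N=4^{n-k}$ and $D=rd$. We generate $\mathcal X$ by cutting the first $d$ columns of a Haar random $W\in\mathrm{SU}(D)$ into blocks $A_1,\dots,A_r$. Let $F\in\mathbb R^{KN\times R}$ have the columns $\mathrm{Re}\,v(A_j)$ and $\mathrm{Im}\,v(A_j)$. Then $\|F\|_2=1$ and
$$
J(\mathcal X)=F(1+i\Omega_0)F^T
$$
for a fixed real antisymmetric orthogonal matrix $\Omega_0$. Let $\Pi^\perp$ project onto the orthogonal complement of the columns of $F$.

Let $y\in\mathbb R^N$ be $\sqrt N$ times the vector of a random local Clifford on the last $n-k$ qubits, so that $\mathbb E\,yy^T=1$. Define
$$
z(y)=\sqrt{KR}\,(1\otimes y^T)F\in\mathbb R^{K\times R}.
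$$
Its entries are $z_\mu(y)=\langle u_\mu,y\rangle$, where the vectors $u_\mu\in\mathbb R^N$, $\mu\in[K]\times[R]$, are the slices of $\sqrt{KR}\,F$.

A *Ginibre matrix* is a $D\times D$ matrix with independent complex Gaussian entries of variance $1/D$. The $u_\mu$ are real-linear in $W$. If $W$ is replaced by a Ginibre matrix, they become independent Gaussian vectors with covariance $1/N$. The matrix $z(y)$ then becomes a standard Gaussian $K\times R$ matrix, which we denote by $\gamma$. We write $\vec\gamma$ for its vectorisation.

### A. Product gates and time reversal

*Proof of Theorem 1.* Consider the multilinear polynomial
$$
p(x_1,\dots,x_n)=(x_1\otimes\dots\otimes x_n)^Tv(U),
$$
and define $q$ from $U'$ in the same way. Conjugating the coefficients corresponds to time reversal. By (1) and the spanning property after (5), the AGFs agree exactly when $p\bar p=q\bar q$ as polynomials.

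Every factor of $p$ is homogeneous in each $x_j$. Hence $p=\prod_bp_b$, where the $p_b$ are irreducible multilinear forms on the blocks of a partition of the qubits. If $p\bar p=q\bar q$, unique factorisation shows that $q$ is, up to a scalar, a product of some of the $p_b$ and $\bar p_b$. Since $q$ has degree one in every $x_j$, it contains exactly one of the two for each $b$.

Collecting the blocks of each kind gives $U=A\otimes B$ and $U'\propto A\otimes\tilde B$. Unitarity makes the scalar a phase. Conversely, any such pair satisfies $p\bar p=q\bar q$. ∎

### B. A comparison inequality for the unitary group

The following lemma reduces polynomials in $W$ to Gaussian ones. It combines the interpolation argument of Maurey and Pisier [12], a comparison in the style of Marcus and Pisier [13], and the iteration of Adamczak and Wolff [14].

**Lemma 3 (Gaussian comparison).** *Let $\Phi$ be a polynomial map from the real vector space $\mathbb C^{D\times D}$ to a finite-dimensional normed space. Let $G_1,G_2,\dots$ be Ginibre matrices, independent of each other and of $W$. For $p\ge1$ and a universal constant $C$,*
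$$
\|\Phi(W)-\mathbb E\Phi(W)\|_{L^p}\le C\,\|\nabla\Phi(W)[G_1]\|_{L^p},\tag{6}
$$
$$
\|\Phi(W)-\mathbb E\Phi(W)\|_{L^p}\le\sum_{j\ge1}C^j\,\bigl\|(\mathbb E\nabla^j\Phi(W))[G_1,\dots,G_j]\bigr\|_{L^p}.\tag{7}
$$

*Proof.* A Haar random element of $\mathrm{SU}(D)$ can be written as $e^{i\Theta}$, where $\Theta$ is traceless Hermitian, $\|\Theta\|\le2\pi$, and the law of $\Theta$ is invariant under conjugation. To see this, take eigenphases in $[0,2\pi)$, subtract $2\pi$ from enough of them to make their sum zero, and conjugate by an independent Haar unitary.

Take $\Theta$ independent of $W$. Then $We^{i\Theta}$ is an independent copy of $W$. For each $t$, the matrix $We^{it\Theta}$ is Haar distributed and independent of $\Theta$. Jensen's inequality and integration over $t\in[0,1]$ bound the left side of (6) by $\|\nabla\Phi(W)[iW\Theta]\|_{L^p}$.

For fixed $W$, the norm inside is convex in $\Theta$. Since $D$ is even, the spectrum of $\Theta$ is a convex combination of permutations of $2\pi(1,\dots,1,-1,\dots,-1)$, with equally many signs of each kind. We may thus replace $\Theta$ by $2\pi Q$, where $Q$ is a uniformly random traceless reflection.

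Realise $Q$ as the reflection that is $+1$ on the upper half of the eigenvectors of $G'=(G_1+G_1^\dagger)/2$. Unitary invariance and $\mathbb E\,\mathrm{Tr}G'=0$ give
$$
\mathbb E[G_1\mid Q]=\mathbb E[G'\mid Q]=\lambda Q,\qquad\lambda=\mathbb E\,\mathrm{Tr}(G'Q)/D.
$$
By the semicircle law, $\lambda$ is bounded away from zero. Jensen's inequality replaces $Q$ by $G_1/\lambda$. Given $W$, the matrix $iWG_1$ is again Ginibre, which proves (6).

For (7), split $\nabla\Phi(W)[G_1]$ into its mean over $W$ and the remainder. Apply (6) to the remainder with $G_1$ fixed, and repeat until the derivatives vanish. ∎

### C. Weighted frame operators

For a function $\psi$ on $\mathbb R^{K\times R}$ define
$$
M(\psi)=\mathbb E_y\bigl[\psi(z(y))\,yy^T\bigr].
$$
This section identifies $M(\psi)$ up to a small error in operator norm.

There are ten real symmetric two-qubit Pauli matrices acting on $\mathbb R^4$. Let $P$ range over their $(n-k)$-fold tensor products, and let $|P|$ count the non-identity factors. Call $P$ *light* if $|P|\le w:=n/100$. The number of light strings is at most
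$$
\sum_{j\le w}\binom nj9^j\le900^w(1.01)^n\le d^{1/8}.
$$
Let $\mathsf V$ be the matrix with columns $Pu_\mu$, for $P$ light. Set
$$
M_0(\psi)=\mathbb E[\psi(\gamma)]\,1+\mathsf V\Bigl(\bigoplus_{P\text{ light}}3^{-|P|}\,\mathbb E\bigl[\psi(\gamma)(\vec\gamma\vec\gamma^T-1)\bigr]\Bigr)\mathsf V^T.\tag{8}
$$

**Proposition 4 (Weighted frame operators).** *Let $\psi$ be even, continuous and compactly supported, and let $\varepsilon>0$. With probability at least $1-C/d$,*
$$
\|\mathsf V^T\mathsf V-1\|\le\varepsilon\quad\text{and}\quad\|M(\psi)-M_0(\psi)\|\le\varepsilon.
$$

We use the iterated noncommutative Khintchine inequality [15], in the form of Theorem 2.4 of Ref. [16]. Let $T$ be a tensor of order $j+2$ on $\mathbb R^N$. Let $\sigma(T)$ be the largest operator norm among its flattenings into matrices with non-empty sets of row and column indices. Contracting $j$ indices with independent Gaussian vectors $g_i$ of covariance $1/N$ gives a matrix with
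$$
\|T[g_1,\dots,g_j]\|_{L^p}\le C_{j,p}\,(\log N/N)^{j/2}\,\sigma(T).\tag{9}
$$
The cited result is for $p=1$. It extends to fixed $p$ by the equivalence of moments of Gaussian chaos [17].

*Proof of Proposition 4.* Call a random matrix *negligible* if its $L^p$ norm is $O(d^{-1/100})$ for every fixed $p$. By Markov's inequality, its norm exceeds a fixed tolerance with probability $O(1/d)$.

*Step 1: the Gram matrix.* The second moments of $W$ equal those of a Ginibre matrix. Hence $u_\mu^TPP'u_\nu$ has mean $\delta_{\mu\nu}\delta_{PP'}$. Its expected gradient vanishes and $PP'$ is orthogonal, so (7) bounds its fluctuation in $L^p$ by $O(N^{-1/2})$. There are $O(d^{1/4})$ entries, so $\mathsf V^T\mathsf V-1$ is negligible.

*Step 2: moments of $y$.* Let $\tau_s=\|\mathbb E\,y^{\otimes s}(y^{\otimes s})^T\|$. This equals $N^s\theta_s^{\,n-k}$, where $\theta_s$ is the norm of the single-qubit kernel $\langle x,x'\rangle^s$. We have $\theta_1=1/4$. The row-sum bound and (5) give $\theta_2\le1/4$ and, for $s\ge3$,
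$$
\theta_s\le\max_x\mathbb E_{x'}|\langle x,x'\rangle|^3\le\bigl(\tfrac14\cdot\tfrac18\bigr)^{1/2}=4^{-5/4}.
$$
By Cauchy–Schwarz, whenever $s,t\ge1$ and $\max(s,t)\ge3$,
$$
\|\mathbb E\,y^{\otimes s}(y^{\otimes t})^T\|\le\sqrt{\tau_s\tau_t}\le N^{(s+t-2)/2-1/8}.\tag{10}
$$

The fourth moment $T=\mathbb E\,y^{\otimes4}$ needs separate treatment. By (5), $T_{abcd}=\sum_P3^{-|P|}P_{ab}P_{cd}$. Define the symmetric tensor
$$
T^0_{abcd}=\sum_{P\text{ light}}3^{-|P|}(P_{ab}P_{cd}+P_{ac}P_{bd}+P_{ad}P_{bc}).
$$
In the flattening $ab|cd$, the strings of $T$ that are not light contribute norm at most $3^{-w}N$, by orthogonality of the $P$. Each term $P_{ac}P_{bd}$ or $P_{ad}P_{bc}$ has norm one. In the flattening $a|bcd$, the tensor $T$ has norm at most $N^{7/8}$ by (10), and each term of $T^0$ has norm at most $\sqrt N$. By symmetry this covers all flattenings, so
$$
\sigma(T-T^0)\le C\,3^{-w}N.\tag{11}
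$$

*Step 3: polynomials.* Let $\psi$ be an even polynomial and put
$$
a_{\mu_1\dots\mu_j}=\mathbb E_W\,\partial_{\mu_1}\cdots\partial_{\mu_j}\psi(z(y)).
$$
By right invariance of the Haar measure, these numbers do not depend on $y$. They vanish for odd $j$, because $-W$ has the law of $W$.

They also differ by $O(1/d)$ from their Gaussian values. Indeed, monomials of unequal degrees in $W$ and $\bar W$ have mean zero in both ensembles. The Weingarten formula [18] expresses $D^t\,\mathbb E(|W\rangle\langle W|)^{\otimes t}$ as a combination of permutation operators $\pi\otimes\pi'$ with coefficients $\delta_{\pi\pi'}+O(1/D)$. The Ginibre coefficients are $\delta_{\pi\pi'}$. The entries of $z(y)$ are real and imaginary parts of linear forms in $W$ of norm $\sqrt{2D}$, which gives the claim.

Now apply (7) to
$$
\Phi(W)=M(\psi)-\tfrac12\sum_{\mu,\nu}a_{\mu\nu}\,T^0[u_\mu,u_\nu].
$$
The terms with odd $j$ vanish. The term $j=2$ is a bounded combination of Gaussian contractions of $T-T^0$. By (9) and (11) it is $O(n3^{-n/100})$, hence negligible. A term with $j\ge4$ is a bounded combination of Gaussian contractions of $\mathbb E\,y^{\otimes(j+2)}$. It is negligible by (9) and (10). Thus $\Phi-\mathbb E\Phi$ is negligible.

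We have $\mathbb EM(\psi)=a_\emptyset1$ and
$$
T^0[u_\mu,u_\nu]=\sum_{P\text{ light}}3^{-|P|}\bigl[(u_\mu^TPu_\nu)P+P(u_\mu u_\nu^T+u_\nu u_\mu^T)P\bigr].
$$
By the entrywise bound in Step 1, the first part of this sum differs negligibly from its mean. The second part has norm $O(d^{1/8})$, and its mean has norm $O(d^{1/8}/N)$. Up to a negligible error, therefore,
$$
M(\psi)=a_\emptyset1+\sum_{P\text{ light}}3^{-|P|}\sum_{\mu,\nu}a_{\mu\nu}Pu_\mu u_\nu^TP.
$$
Replacing the coefficients by their Gaussian values costs $O(d^{-7/8})$. Gaussian integration by parts then gives (8). So $M(\psi)-M_0(\psi)$ is negligible for every even polynomial.

*Step 4: continuous functions.* Let $\psi$ be as in the proposition and $\delta>0$. We claim that there are even polynomials $p,q$ with $|\psi-p|\le q$ everywhere and $\|q(\gamma)\|_{L^2}\le\delta$.

First extend $\psi$ periodically from a large cube $[-b,b]^{KR}$. This changes it by at most $\max|\psi|\cdot\|z\|_2^2/b^2$. Next approximate the extension uniformly by a finite sum of functions $\cos\langle\xi,z\rangle$. Finally replace each cosine by a Taylor polynomial. Its error is at most $\langle\xi,z\rangle^{2j}/(2j)!$, whose Gaussian $L^2$ norm tends to zero as $j\to\infty$. Adding the three error bounds gives $q$.

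Since $-M(q)\preceq M(\psi-p)\preceq M(q)$, we have $\|M(\psi-p)\|\le\|M(q)\|$. When $\|\mathsf V\|\le2$, Eq. (8) gives $\|M_0(h)\|\le C\|h(\gamma)\|_{L^2}$ for every function $h$. Applying Step 3 to $p$ and $q$ yields $\|M(\psi)-M_0(\psi)\|\le C\delta$ with the required probability, where $C$ depends only on $r$. ∎

The block $P=1$ of the Gram matrix shows in particular that, with probability at least $1-C/d$,
$$
F^TF\succeq\frac1{2R}\,1.\tag{12}
$$

### D. A gapped witness

We build a positive combination of product references that vanishes exactly on the columns of $F$. It has the form
$$
H=\mathbb E_y\bigl[\Psi(z(y))\otimes yy^T\bigr],
$$
with $\Psi$ taken from Lemma 6 below.

**Proposition 5 (Spectral gap).** *There is $\kappa=\kappa(r)>0$ such that, with probability at least $1-C/d$, we have $HF=0$ and $H\succeq2\kappa\,\Pi^\perp$.*

Let $\mathcal M\subset\mathbb R^K$ be the set of real unit product vectors on the first $k$ qubits. It is a connected manifold of dimension $3k\ge R$. For symmetric $X$, put $\|X\|_\times=\max_{x\in\mathcal M}|x^TXx|$.

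**Lemma 6 (Local witness).** *There is an even, continuous, compactly supported map $\Psi$ from $\mathbb R^{K\times R}$ to the positive semidefinite $K\times K$ matrices of trace at most one with the following properties. For all $z,B\in\mathbb R^{K\times R}$ and all symmetric $X,S$:*

*(a) $\Psi(z)z=0$ and $|\mathrm{Tr}\,\Psi(z)X|\le\|X\|_\times$.*

*(b) If $X\succeq zB^T+Bz^T$, then $\mathrm{Tr}\,B^T\Psi(z)B\le C\|X\|_\times\|B\|_2$.*

*(c) $\|S\|_2\,\mathrm{Tr}\Psi(z)\le C\|zSz^T\|_\times$.*

*(d) The matrix $\bar\Psi=\mathbb E\Psi(\gamma)$ is invertible, and $\Gamma=\mathbb E[\Psi(\gamma)\otimes\vec\gamma\vec\gamma^T]$ has a kernel of dimension at most $R$.*

*Proof.* Call a pair $(z_0,x_0)$ *regular* if $z_0^Tx_0=0$ and the map $x\mapsto z_0^Tx$ from $\mathcal M$ to $\mathbb R^R$ is a submersion at $x_0$. The tangent space at $x_0$ lies in $x_0^\perp$ and has dimension at least $R$. So for each $x_0$, the regular $z_0$ are dense among the matrices with columns in $x_0^\perp$.

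For a regular pair, the implicit function theorem gives a map $\xi(z,s)\in\mathcal M$, defined for $z$ near $z_0$ and $|s|\le\delta$, with
$$
z^T\xi(z,s)=s,\qquad\xi(z_0,0)=x_0.
$$
We may assume that $\xi$ is Lipschitz with constant $\Lambda$ and that $\delta\Lambda\le1/2$. Choose a continuous $0\le\phi\le1$, compactly supported in this neighbourhood, with $\phi(z_0)=1$. Put
$$
\Psi_0(z)=\phi(z)\,\xi(z,0)\xi(z,0)^T.
$$

This map satisfies (a). It satisfies (c) because, on the support of $\phi$, the vector $z^Tx$ takes every value of length at most $\delta$. For (b), let $B\ne0$ and set $h=B^T\xi(z,0)$, $s=\delta h/\|B\|_2$ and $x=\xi(z,s)$. Then
$$
\|X\|_\times\ge2\langle s,B^Tx\rangle\ge2\langle s,h\rangle-2\Lambda\|B\|_2|s|^2\ge\delta|h|^2/\|B\|_2.
$$
Properties (a)–(c) pass to $\Psi_0(-z)$ and to finite convex combinations.

The kernel of a sum of positive matrices is the intersection of their kernels. In finite dimension, any intersection of subspaces is attained by finitely many of them. For (d) it therefore suffices to bound the common kernels over all regular pairs. We then let $\Psi$ be the average of finitely many maps $\Psi_0(\pm z)$.

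By continuity, a vector in the kernel of every $\mathbb E\Psi_0(\gamma)$ is orthogonal to all $x_0\in\mathcal M$, so it is zero.

Identify a vector in $\mathbb R^K\otimes\mathbb R^{KR}$ with a linear map $E(z)=\sum_{\alpha=1}^RE_\alpha z_\alpha$. Here the $z_\alpha$ are the columns of $z$ and $E_\alpha\in\mathbb R^{K\times K}$. The quadratic form of $\Gamma$ is $\mathbb E[E(\gamma)^T\Psi(\gamma)E(\gamma)]$. If $E$ lies in the common kernel, then $x^TE(z)=0$ for all regular pairs $(z,x)$. By density this holds whenever $z^Tx=0$.

Hence every $x\in\mathcal M$ is an eigenvector of each $E_\alpha^T$. The eigenvalue is continuous in $x$ and takes finitely many values, so it is constant. Since $\mathcal M$ spans $\mathbb R^K$, every $E_\alpha$ is a scalar. The common kernel thus has dimension at most $R$. ∎

*Proof of Proposition 5.* Property (a) gives $HF=0$. Apply Proposition 4 to the entries of $\Psi$, and replace $\mathsf V$ by the isometry in its polar decomposition. This shows that $H$ is within $O(\varepsilon)$ of an orthogonal direct sum of copies of $\bar\Psi$ and of the blocks
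$$
(1-3^{-|P|})\,\bar\Psi\otimes1+3^{-|P|}\,\Gamma,\qquad P\text{ light}.
$$
The block $P=1$ is $\Gamma$. Every other such block dominates $\frac23\bar\Psi\otimes1$. By (d), all but at most $R$ eigenvalues of the direct sum exceed a positive constant depending only on $r$. For small $\varepsilon$ the same holds for $H$, with half that constant. By (12), the columns of $F$ already supply $R$ zero eigenvalues. ∎

### E. Sampling without a logarithm

Standard matrix concentration would preserve the gap with $O(N\log N)$ samples. The logarithm can be removed because random local Cliffords are nearly orthogonal. This mechanism is known from random paving [19]. Our argument uses the splitting into creation and annihilation operators familiar from free probability [15].

**Lemma 7 (Sampling).** *Let $Y(y)=\Xi(y)\otimes yy^T$, where $\Xi$ is any function with values in the $K\times K$ matrices and $0\preceq\Xi\preceq1$. Let $y_1,\dots,y_L$ be independent copies of $y$, with $L\ge N$. With probability at least $1-Cd^{-1/2}$,*
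$$
\Bigl\|\frac1L\sum_\ell Y(y_\ell)-\mathbb EY\Bigr\|\le C\bigl(\sqrt{N/L}+n^{-1/2}\bigr).
$$
*The constant does not depend on $\Xi$.*

*Proof.* We have $0\preceq Y\preceq N$ and $\mathbb EY\preceq1$. The matrix Bernstein inequality [20] bounds the probability of a deviation larger than $t\le1$ by $2d^2e^{-cLt^2/N}$. This proves the lemma for $L\ge L_0:=n^2N$.

For smaller $L$, draw $L_0$ samples and then select a uniformly random subset of size $L$. Put $Y_i=Y(y_i)/N$. By the same inequality, except with probability $O(1/d)$, the mean of the large sample is within $Cn^{-1/2}$ of $\mathbb EY$. In that case $\|\sum_iY_i^2\|\le\|\sum_iY_i\|\le CL_0/N$.

Distinct single-qubit Clifford vectors have overlap at most $2^{-1/2}$. So $|\langle y_i,y_j\rangle|>N/n$ requires the two local Cliffords to differ on fewer than $2\log_2n$ qubits. The probability that this happens for some $i\ne j$ is at most
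$$
L_0^2\,(24n)^{2\log_2n}\,24^{-(n-k)}=(2/3)^n\,d^{o(1)}=O(d^{-1/2}).
$$
Fix a large sample outside these exceptional events. For any set $S$ of at most $n$ indices and any vectors $h_i\in\operatorname{ran}Y_i$, we then have
$$
\Bigl|\sum_{i\in S}h_i\Bigr|^2\le2\sum_{i\in S}|h_i|^2,\qquad\Bigl\|\sum_{i\in S}Y_i\Bigr\|\le2.\tag{13}
$$

Let $\beta_i$ be independent Bernoulli variables with mean $q=L/L_0$, and put $\Delta=\sum_i(\beta_i-q)Y_i$. Set $s=\sqrt{q(1-q)}$. Expand vector-valued functions of $\beta$ as $\varphi=\sum_S\varphi_S\chi_S$ in the orthonormal basis $\chi_S=\prod_{i\in S}\bigl((\beta_i-q)/s\bigr)$. Since $(\beta_i-q)^2=s^2+(1-2q)(\beta_i-q)$, multiplication by $\Delta$ splits as $\Delta_++\Delta_+^*+\Delta_0$, where
$$
(\Delta_+\varphi)_S=s\sum_{i\in S}Y_i\varphi_{S\setminus i},\qquad(\Delta_0\varphi)_S=(1-2q)\sum_{i\in S}Y_i\varphi_S.
$$
On functions of degree less than $n$, (13) gives $\|\Delta_0\|\le2$ and
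$$
\|\Delta_+\varphi\|_{L^2}^2\le2q\sum_S\sum_{i\notin S}|Y_i\varphi_S|^2\le C\frac LN\|\varphi\|_{L^2}^2.
$$
The adjoint lowers the degree and obeys the same bound. Thus $\Delta$ has norm at most $\lambda=C\sqrt{L/N}$ on these functions.

Applying $\Delta$ a total of $n$ times to each constant basis vector gives $\mathbb E\,\mathrm{Tr}\Delta^{2n}\le d^2\lambda^{2n}$. Hence $\mathbb P[\|\Delta\|>8\lambda]\le d^{-4}$.

Finally, condition on $\sum_i\beta_i=L$. This is the most likely value of the sum, so conditioning increases probabilities by a factor of at most $L_0+1$. The selected subset is then uniform, and the difference between the two sample means is $N\Delta/L$. ∎

### F. Recovering the imaginary part

Both $\mathcal X$ and $\tilde{\mathcal X}$ preserve the trace, so $\mathrm{Tr}_{\rm out}F\Omega_0F^T=0$. We show that this equation singles out $\Omega_0$ up to scale.

**Lemma 8 (Rigidity of trace preservation).** *With probability at least $1-C/d$, every real antisymmetric $\Omega$ orthogonal to $\Omega_0$ satisfies $\|\mathrm{Tr}_{\rm out}F\Omega F^T\|_1\ge c\|\Omega\|_2$.*

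*Proof.* Put $A_{r+j}=\tilde A_j$. The matrix with columns $v(A_1),\dots,v(A_{2r})$ equals $\sqrt2F\mathsf U$ for a fixed unitary $\mathsf U$. With $\omega^T=\mathsf U^\dagger\Omega\mathsf U/2$, we obtain
$$
\|\mathrm{Tr}_{\rm out}F\Omega F^T\|_1=\frac1d\|B\|_1,\qquad B=\sum_{a,b=1}^{2r}\omega_{ab}A_a^\dagger A_b.
$$
The matrix $\Omega_0$ corresponds to a multiple of $1\oplus(-1)$. Since $\Omega$ is traceless and orthogonal to $\Omega_0$, both diagonal $r\times r$ blocks of $\omega$ are traceless. Normalise $\|\omega\|_2=1$. We claim that
$$
\mathbb E\|B\|_2^2=d/r^2+O(1).\tag{14}
$$

Split $B$ into four terms $B^{st}$ according to the blocks $\omega^{st}$. Let $V$ be the random isometry. Then
$$
B^{11}=V^\dagger(\omega^{11}\otimes1)V,\qquad B^{21}=\Sigma V^T(\omega^{21}\otimes\Sigma)V,
$$
and the other two terms are time reversals of operators of these forms.

The projector $Q=VV^\dagger$ satisfies $\mathbb E\,Q\otimes Q=\alpha1+\alpha'\mathbb F$, where $\mathbb F$ is the flip, $\alpha=r^{-2}+O(d^{-2})$ and $\alpha'=O(1/d)$. For any matrix $G$ this gives
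$$
\mathbb E\,\mathrm{Tr}(G^\dagger QGQ)=\alpha\|G\|_2^2+\alpha'|\mathrm{Tr}G|^2,\qquad\mathbb E\,\mathrm{Tr}(G^\dagger Q^TGQ)=\alpha\|G\|_2^2+\alpha'\mathrm{Tr}(G^\dagger G^T).
$$
Hence $\mathbb E\|B^{st}\|_2^2=d\|\omega^{st}\|_2^2/r^2+O(1)$.

All cross terms vanish by phase invariance, except the one between $B^{11}$ and $B^{22}$. That term is obtained by applying the functional $X\otimes X'\mapsto\mathrm{Tr}(X\Sigma X'^T\Sigma)$ to
$$
\mathbb E\,V^\dagger GV\otimes V^\dagger G'V=\frac{\mathrm{Tr}\,GG'}{D^2-1}\Bigl(\mathbb F-\frac1D\Bigr),
$$
for traceless $G,G'$ of operator norm at most one. The functional has modulus $d$ on both $1$ and $\mathbb F$. The cross term is therefore $O(1)$, which proves (14).

The quadratic form $\omega\mapsto\|B\|_2^2/d$ has a bounded number of coefficients. Each is a normalised trace of a product of four contractions, so its gradient in $W$ has Frobenius norm $O(d^{-1/2})$. By (6), its fluctuation is negligible. With the stated probability, $\|B\|_2^2\ge d/(2r^2)$ for all admissible $\omega$. Since $\|B\|\le C$, we conclude that $\|B\|_1\ge\|B\|_2^2/\|B\|\ge cd$. ∎

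### G. Proof of Theorem 2 (recovery guarantee)

Let $y_1,\dots,y_L$ describe the sampled local Cliffords. Write $z_\ell=z(y_\ell)$, and let $\langle\cdot\rangle$ denote the average over $\ell$. Apply Lemma 7, conditionally on $W$, with $\Xi=\Psi\circ z$ and with $\Xi=1$. If the constant in $m\ge cd^2$ is large enough, Proposition 5 gives
$$
\hat H:=\bigl\langle\Psi(z_\ell)\otimes y_\ell y_\ell^T\bigr\rangle\succeq\kappa\,\Pi^\perp,\qquad\hat HF=0,\qquad\langle y_\ell y_\ell^T\rangle\preceq2.\tag{15}
$$
These statements, Eq. (12) and Lemma 8 hold together with probability at least $1-Cd^{-1/2}$. The rest of the proof is deterministic.

Put $Z=\mathrm{Re}J(\mathcal Z^\sharp)\succeq0$ and $X=Z-FF^T$. Write $X_\ell=(1\otimes y_\ell^T)X(1\otimes y_\ell)$, and similarly for other square matrices. For a $KN\times R$ matrix $B$, write $B_\ell=(1\otimes y_\ell^T)B$. By (15), $\langle\|B_\ell\|_2^2\rangle\le2\|B\|_2^2$.

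Since $\mathcal X$ is feasible in (2), the AGF vectors of $\mathcal Z^\sharp$ and $\mathcal X$ differ by at most $2\|\epsilon\|_{\ell_2}$. By (1), the entries of the difference are $\frac d{(d+1)N}x^TX_\ell x$, with $x$ a local Clifford vector on $k$ qubits. The matrices $xx^T$ of these vectors span those of all $x\in\mathcal M$. Hence
$$
\eta:=\bigl\langle\|X_\ell\|_\times^2\bigr\rangle^{1/2}\le C\frac{d^2}{\sqrt m}\|\epsilon\|_{\ell_2}.\tag{16}
$$

*The real part.* We show that $\|X\|_1\le C\eta$. Since $F$ has full column rank, we can write
$$
X=FB^T+BF^T+X^\perp,\qquad B=B^\perp+FS.
$$
Here $X^\perp=\Pi^\perp Z\Pi^\perp\succeq0$, $B^\perp=\Pi^\perp B$, and $S$ is symmetric. We bound the three pieces in turn.

First, (15) and Lemma 6(a) give
$$
\kappa\,\mathrm{Tr}X^\perp\le\mathrm{Tr}\,\hat HZ=\mathrm{Tr}\,\hat HX=\langle\mathrm{Tr}\,\Psi(z_\ell)X_\ell\rangle\le\eta.\tag{17}
$$

Second, we have $X_\ell\succeq F_\ell B_\ell^T+B_\ell F_\ell^T$ and $F_\ell=z_\ell/\sqrt{KR}$. Lemma 6(b) and Cauchy–Schwarz give
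$$
\kappa\|B^\perp\|_2^2\le\mathrm{Tr}\,B^T\hat HB\le C\bigl\langle\|X_\ell\|_\times\|B_\ell\|_2\bigr\rangle\le C\eta\bigl(\|B^\perp\|_2+\|S\|_2\bigr).\tag{18}
$$

Third, taking the trace of the first inequality in (15) shows that $\langle\mathrm{Tr}\Psi(z_\ell)\rangle\ge\kappa$. Apply Lemma 6(c) to the identity
$$
2F_\ell SF_\ell^T=X_\ell-X^\perp_\ell-F_\ell(B^\perp_\ell)^T-B^\perp_\ell F_\ell^T
$$
and average over $\ell$. Using $\langle\mathrm{Tr}X_\ell^\perp\rangle\le2\,\mathrm{Tr}X^\perp$, Cauchy–Schwarz and (17), we find
$$
\|S\|_2\le C\bigl(\eta+\|B^\perp\|_2\bigr).\tag{19}
$$

Inserting (19) into (18) gives $\|B^\perp\|_2\le C\eta$, and then $\|S\|_2\le C\eta$. Therefore
$$
\|X\|_1\le2\|B\|_2+\mathrm{Tr}X^\perp\le C\eta.
$$

*The imaginary part.* As $\hat F\hat F^T$ is a best rank-$R$ approximation of $Z$, we have $\|\hat F\hat F^T-FF^T\|_2\le2\|X\|_2$ and $\|\hat F\|_2\le1$. Lemma 5.4 of Ref. [21] implies that, for real matrices of equal size,
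$$
\min_{O\text{ orthogonal}}\|\hat FO-F\|_2\le\frac{2\,\|\hat F\hat F^T-FF^T\|_2}{s_{\min}(F)},
$$
where $s_{\min}$ is the smallest singular value. Replacing $\hat F$ by $\hat FO$ and $\hat\Omega$ by $O^T\hat\Omega O$ does not change (3). By (12), we may thus assume $\|\hat F-F\|_2\le C\eta$.

It follows that $\|\hat F\Omega\hat F^T-F\Omega F^T\|_1\le C\eta$ for every admissible $\Omega$. Comparing the minimiser $\hat\Omega$ with $\Omega_0$ gives $\|\mathrm{Tr}_{\rm out}F\hat\Omega F^T\|_1\le C\eta$. By Lemma 8, the component of $\hat\Omega$ orthogonal to $\Omega_0$ has norm at most $C\eta$. The two matrices have equal norms, so $\hat\Omega$ is within $C\eta$ of $\Omega_0$ or of $-\Omega_0$.

Hence $\hat J$ is within $C\eta$ in trace norm of one of the matrices $F(1\pm i\Omega_0)F^T$. These are $J(\mathcal X)$ and $J(\tilde{\mathcal X})$. Together with (16), this proves (4). ∎

### H. Random circuits

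We finally justify comment (iv). The law of $W$ was used only to show that a fixed finite list of negligible matrices $E(W)$ have norms below fixed tolerances. Each is a polynomial in $W,\bar W$ of bounded degree, with size and coefficients polynomial in $d$.

For a sufficiently large constant $p$, the Haar expectation of $\mathrm{Tr}(E^\dagger E)^p$ is $O(1/d)$. For large $d$ it is the same on $\mathrm{SU}(d)$ and $\mathrm U(d)$. Now let $W$ be drawn from a $d^{-a}$-approximate unitary $t$-design and multiplied by a random phase, which does not affect the channel. If the constants $a,t$ are large enough, the expectation changes by $O(1/d)$. Markov's inequality then gives the same events as before.

For fixed $t$, parallel local random circuits of depth $O(n+\log(1/\varepsilon))$ form $\varepsilon$-approximate $t$-designs [22]. Theorem 2 with $r=1$ therefore holds for such circuits once their depth exceeds a constant multiple of $n$.

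## References

[1] S. Kimmel, M. P. da Silva, C. A. Ryan, B. R. Johnson and T. Ohki, Phys. Rev. X **4**, 011050 (2014).

[2] S. Kimmel and Y.-K. Liu, *Phase retrieval using unitary 2-designs*, SampTA (2017).

[3] I. Roth, R. Kueng, S. Kimmel, Y.-K. Liu, D. Gross, J. Eisert and M. Kliesch, *Recovering quantum gates from few average gate fidelities*, Phys. Rev. Lett. **121**, 170502 (2018), arXiv:1803.00572.

[4] J. M. Gambetta et al., Phys. Rev. Lett. **109**, 240504 (2012).

[5] J. Helsen et al., *Shadow estimation of gate-set properties from random sequences*, arXiv:2110.13178.

[6] S. Hill and W. K. Wootters, Phys. Rev. Lett. **78**, 5022 (1997).

[7] L. Evans and C.-K. Lai, *Conjugate phase retrieval on $\mathbb C^M$ by real vectors*, arXiv:1709.08836.

[8] Yu. M. Bruck and L. G. Sodin, Opt. Commun. **30**, 304 (1979).

[9] H.-Y. Huang, J. Preskill and M. Soleimanifar, *Certifying almost all quantum states with few single-qubit measurements*, FOCS (2024).

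[10] Z. Du et al., *Certifying localizable quantum properties with constant sample complexity*, preprint, 2026 version, as described in Ref. [11].

[11] A. Coladangelo, J. Li and J. Slote, *Robust quantum state certification and uncertainty principles for total influence*, arXiv:2607.27184.

[12] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. **1206** (1986).

[13] M. B. Marcus and G. Pisier, *Random Fourier Series with Applications to Harmonic Analysis* (Princeton, 1981).

[14] R. Adamczak and P. Wolff, Probab. Theory Relat. Fields **162**, 531 (2015).

[15] U. Haagerup and G. Pisier, Duke Math. J. **71**, 889 (1993).

[16] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac and R. van Handel, *Matrix chaos inequalities and chaos of combinatorial type*, arXiv:2412.18468.

[17] V. H. de la Peña and E. Giné, *Decoupling* (Springer, 1999), Chapter 3.

[18] B. Collins and P. Śniady, Commun. Math. Phys. **264**, 773 (2006).

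[19] J. Bourgain and L. Tzafriri, J. Reine Angew. Math. **420**, 1 (1991); J. A. Tropp, Studia Math. **185**, 67 (2008).

[20] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[21] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht, *Low-rank solutions of linear matrix equations via Procrustes flow*, ICML (2016).

[22] F. G. S. L. Brandão, A. W. Harrow and M. Horodecki, Commun. Math. Phys. **346**, 397 (2016).
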